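\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\ERV}{\mathrm{2ERV}}
\newcommand{\Fb}{\overline F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\title{Second-order Generalized Pareto approximation for a linear process with heavy-tailed innovations: direct and inverse theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
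\maketitle

\begin{abstract}
Consider a linear process with geometrically decaying coefficients $c_j$, at least two of them non-zero, and with regularly varying innovations of index $-1/\gamma$. Martig and H\"usler asked whether second-order extended regular variation passes from the innovations to the marginal distribution. We show without smoothness assumptions that it does, and that the second-order parameter $\rho$ becomes $\max(\rho,\rho_*)$, where $\rho_*=\max(-2\gamma,-1)$. This needs a second-order tail balance if $\rho\le\max(-\gamma,-1)$ and the non-vanishing of an explicit constant if $\rho<\rho_*$, and it can fail if $\rho=\rho_*$. We then solve the inverse problem for $\rho>\rho_*$. The condition always passes back to the innovations if and only if $\rho>-\gamma$ and $\sum|c_j|^s$ has no zero in the strip $1/\gamma<\Re s<(1-\rho)/\gamma$ and is bounded away from zero on its right edge. For almost every finite filter and $\max(-\gamma,-1)<\rho<0$, this means that the extremal index is at least $1/2$. As an application we obtain the asymptotic normality of the likelihood moment estimators, with their bias, from conditions on the innovations and coefficients alone.
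\end{abstract}

\section{Second-order conditions for a linear process with regularly varying tails}

Let
\begin{equation}
X_n=\sum_{j=0}^\infty c_jZ_{n-j}\tag{A.1}
\end{equation}
with iid innovations $Z_n$. Put $T(x)=\Prob(|Z_0|>x)$ and $T^\circ(x)=\Prob(Z_0>x)-\Prob(Z_0<-x)$, and write $\RV_a$ for the regularly varying functions of index $a$. For some $\gamma>0$, $\alpha=1/\gamma$ and $\beta\in[-1,1]$ we assume
\begin{equation}
T\in\RV_{-\alpha},\qquad T^\circ(x)/T(x)\to\beta\quad(x\to\infty).\tag{A.2}
\end{equation}
The real coefficients satisfy, for some $0<q<1$,
\begin{equation}
c_j=O(q^j),\qquad \max_j|c_j|=1,\qquad\text{at least two $c_j$ are non-zero}.\tag{A.3}
\end{equation}
The normalization of the maximum only fixes the scale of $Z_n$. \textbf{Assumptions (A.1)--(A.3) are in force throughout}, and sums over $j$ extend over the non-zero coefficients. The Dirichlet series
\[
D(s)=\sum_j|c_j|^s
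\]
is analytic for $\Re s>0$. The marginal tail $\Fb(x)=\Prob(|X_0|>x)$ satisfies (\cite{Datta}, Lemma 5.2)
\begin{equation}
\Fb(x)\sim D(\alpha)T(x).\label{first}
\end{equation}

The excesses of $|X_n|$ over a high threshold are therefore approximately Generalized Pareto. Let $Y_i=|X|_{n,n-i}-|X|_{n,n-k}$ be the excesses over the $(k+1)$th largest of $|X_1|,\dots,|X_n|$, and fix $r<0$. Zhang's \cite{Zhang} likelihood moment estimators $(\hat\gamma,\hat\sigma)$ solve
\begin{equation}
\frac1k\sum_{i=0}^{k-1}\log\Big(1+\frac{\hat\gamma Y_i}{\hat\sigma}\Big)=\hat\gamma,\qquad
\frac1k\sum_{i=0}^{k-1}\Big(1+\frac{\hat\gamma Y_i}{\hat\sigma}\Big)^{r/\hat\gamma}=\frac1{1-r}.\label{LME}
\end{equation}
The bias of such estimators is governed by second-order extended regular variation with a parameter $\rho\le0$, written $\ERV(\rho)$; see Definition \ref{def}. Martig and H\"usler proved consistency in \cite{MH1} and asymptotic normality in \cite{MH2}. Among other things, the latter result assumes that $\Fb$ is $\ERV$, is second-order regularly varying, and satisfies a von Mises condition. As $\Fb$ is rarely explicit, they asked in Section 3 of \cite{MH2} whether $\ERV$ can be deduced from the innovations, so as to obtain a theorem with checkable hypotheses. They did this for exact Pareto innovations with $\alpha>2$ and non-negative coefficients, under side conditions.

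For finite sums, ordinary second-order regular variation was studied by Geluk et al.\ \cite{GHRS,GPV}; see also Omey and Willekens \cite{OW}. That condition registers a shift of the distribution, whereas $\ERV$ is shift invariant and may depend on a further term of the tail. For infinite sums, Barbe and McCormick \cite{BM} give expansions for smoothly varying tails, with the number of terms limited by the available moments. In the opposite direction, Jacobsen, Mikosch, Rosi\'nski and Samorodnitsky \cite{JMRS} showed that for positive coefficients regular variation passes from $X_n$ back to $Z_n$ exactly when $D$ has no zero on the line $\Re s=\alpha$. Multivariate versions are in \cite{DMRS}. We know of no second-order counterpart.

We treat both directions. Let $\rho_*=\max(-2\gamma,-1)$. Theorem \ref{direct} shows that
\[
T\in\ERV(\rho)\quad\Longrightarrow\quad\Fb\in\ERV(\max(\rho,\rho_*)),\qquad\rho\ne\rho_*.
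\]
Here the tail balance (A.4) is assumed if $\rho\le\max(-\gamma,-1)$, and the constant $K$ in \eqref{K} is assumed non-zero if $\rho<\rho_*$. For $\rho=\rho_*$ and $\gamma\ne1$ we give a sufficient condition and, for every filter, a counterexample. Two degenerate cases are not classified: $K=0$ with $\rho<\rho_*$, and $\gamma=1$ with $\rho=\rho_*$.

The main result is Theorem \ref{inverse}. For $\rho>\rho_*$ and $\tau=-\alpha\rho$, the reverse implication holds for all innovations if and only if $\rho>-\gamma$ and
\begin{equation}
D(s)\ne0\ \text{ for }\alpha<\Re s<\alpha+\tau,\qquad \inf_{t\in\mathbb R}|D(\alpha+\tau+it)|>0.\tag{Z}\label{Z}
\end{equation}
While the first-order inverse problem has a positive answer in most cases \cite{JMRS}, condition \eqref{Z} often fails. For almost every finite filter and $\tau>0$, it holds exactly when the extremal index is at least $1/2$ (Corollary \ref{half}).

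This bears on the choice between estimating $\gamma$ from the observations and from residuals \cite{RS,Drees}. For almost every finite filter with extremal index below $1/2$, there are innovations for which $\hat\gamma$ converges at a polynomial rate, whereas the Hill estimator of the true innovations has no polynomial rate for any $k=\lfloor n^a\rfloor$ (Corollary \ref{hill}). The limit theorem asked for in \cite{MH2} is Corollary \ref{complete}.

\section{From the innovations to the marginal distribution}

Unless stated otherwise, limits are taken as $x\to\infty$, and $C$ is a constant that may change from line to line. We use the uniform convergence theorems and Potter's bounds as in \cite{dHF}, Appendix B. Always
\[
\tau=-\alpha\rho,\qquad \kappa=\min(\alpha,2)=-\alpha\rho_*.
\]

\begin{definition}\label{def}
Let $H\in\RV_{-\alpha}$ be a tail function and $b=(1/H)^\leftarrow$. We write $H\in\ERV(\rho,A)$, or $H\in\ERV(\rho)$, if there are $\sigma(t)>0$ and $A(t)\to0$ of ultimately constant sign such that for all $x>0$
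\[
\lim_{t\to\infty}\frac1{A(t)}\Big(\frac{b(tx)-b(t)}{\sigma(t)}-\frac{x^\gamma-1}\gamma\Big)=h_\rho(x):=\int_1^xs^{\gamma-1}\int_1^su^{\rho-1}\,du\,ds.
\]
We write $\Lambda\in\Pi(\ell)$ if $\ell$ has ultimately constant sign and $(\Lambda(xy)-\Lambda(x))/\ell(x)\to\log y$ for all $y>0$.
\end{definition}

The first lemma restates a known representation in terms of tails.

\begin{lem}\label{rep}
$H\in\ERV(\rho)$ if and only if there is a function $B\to0$ of ultimately constant sign, with $|B|\in\RV_{-\tau}$, such that
\begin{align*}
&x^\alpha H(x)\in\Pi\big(x^\alpha H(x)B(x)\big)&&\text{if }\tau=0,\\
&H(x)=px^{-\alpha}(1+\Lambda(x)/x),\quad\Lambda\in\Pi(xB(x))&&\text{if }\tau=1,\\
&H(x)=p(x-m)^{-\alpha}(1+B(x))&&\text{otherwise}.
\end{align*}
Here $p>0$ and $m\in\mathbb R$, and we may and do take $m=0$ if $\tau\le1$. In the three cases, $A(t)/B(b(t))$ tends to $\gamma^2$, $-\gamma^2$ and $\rho(\gamma+\rho)$ respectively. Moreover, if $H\in\ERV(\rho)$ and $H(x)\sim px^{-\alpha}$, then $H(x)-p(x-m')^{-\alpha}$ has ultimately constant sign for every real $m'$.
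\end{lem}

\begin{proof}
By \cite{dHS}, Theorem 2 (see also \cite{dHF}, Appendix B.3), the condition on $b$ means that $t^{-\gamma}b(t)\in\Pi$ if $\rho=0$. If $\rho<0$, it means that $\pm(b(t)-(pt)^\gamma)$ is extended regularly varying of index $\gamma+\rho$ for some $p>0$. For $\rho\ne-\gamma$ the latter reads $b(t)=m+(pt)^\gamma(1+B_1(t))$ with $\pm B_1\in\RV_\rho$.

Replace $B_1$ by $1\pm\varepsilon$ times a smooth equivalent, and replace a function of class $\Pi$ by a smooth version evaluated at $(1\pm\varepsilon)t$. This encloses $b$ between two smooth increasing functions. Inverting them and letting $\varepsilon\to0$ gives the stated forms, with $B_1(t)\sim\gamma B(b(t))$ in the third case. The same argument leads from $H$ to $b$, and substitution into Definition \ref{def} gives $A$.

The last assertion is read off from the three forms. For $\tau\in\{0,1\}$ note that adding $o(\ell)$ preserves $\Pi(\ell)$, and that a function of class $\Pi$ ultimately stays on one side of any given constant (\cite{dHF}, Corollary B.2.13).
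\end{proof}

We call $B$ the \emph{remainder function} of $H$. Put
\[
\xi_j=c_jZ_{-j},\quad X=X_0,\quad R_j=X-\xi_j,\quad R_{ij}=X-\xi_i-\xi_j,\quad T_{j\pm}(x)=\Prob(\pm\xi_j>x).
\]
With $\varsigma_j=\operatorname{sgn}c_j$ we have $T_{j\pm}(x)=\frac12(T\pm\varsigma_jT^\circ)(x/|c_j|)$. By \eqref{first}, $\Prob(\sum_j|\xi_j|>x)=O(T(x))$. In particular, the moments of $R_j$ and $R_{ij}$ of any fixed order below $\alpha$ are uniformly bounded. For $g\in\RV_{-s}$, $s>0$, and large $x$, Potter's bounds give
\begin{equation}
g(y)\le C|c_j|^{s/2}g(x)\qquad\text{for }y\ge x/(2|c_j|).\label{potter}
\end{equation}

The next lemma extends the usual splitting of a two-term convolution at $x/2$ to infinite sums.

\begin{lem}\label{split}
We have
\begin{equation}
\Prob(X>x)=\sum_j\E[T_{j+}(x-R_j);R_j\le x/2]+\sum_{i<j}T_{i+}(x/2)T_{j+}(x/2)+\varrho(x).\label{spl}
\end{equation}
The second sum and $\varrho(x)$ are $O(T(x)^2)$, and this holds uniformly when terms are deleted from $X$. If $T(x)=px^{-\alpha}+O(x^{-\alpha-\eta})$ with $0<\eta<\min(1,\alpha)$, then $\varrho(x)=O(x^{-2\alpha-\eta})$.
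\end{lem}

\begin{proof}
Fix $0<\delta<\min(1,\alpha)$ and $0<\varepsilon<1/2$ with $\delta/(4\varepsilon)>3\alpha$. Let
\[
h=\varepsilon x,\qquad \cB=\{j:|\xi_j|>h\},\qquad G=\Big\{\sum_{j\notin\cB}|\xi_j|\le x/4\Big\}.
\]
Define $\lambda$ by $e^{\lambda h}=h^\delta$. For $0\le u\le h$, convexity gives $e^{\lambda u}-1\le(u/h)h^\delta\le u^\delta$. By independence and Markov's inequality,
\begin{equation}
\Prob(G^c)\le h^{-\delta/(4\varepsilon)}\exp\Big(\sum_j\E|\xi_j|^\delta\Big)=O(T(x)^3),\qquad \E\binom{|\cB|}{l}=O(T(x)^l)\quad(l=2,3).\label{big}
\end{equation}
Now $\varrho(x)=\E V$, where
\[
V=\one\{X>x\}-\sum_j\one\{X>x,R_j\le x/2\}-\sum_{i<j}\one\{\xi_i>x/2,\xi_j>x/2\}.
\]
Only indices in $\cB$ contribute to these sums, so $|V|\le1+|\cB|^2$. On $G\cap\{|\cB|\le1\}$ we have $V=0$.

On $G\cap\{\cB=\{i,j\}\}$ we have $|R_{ij}|\le x/4$. Suppose that $\xi_i$ and $\xi_j$ both differ from $x/2$ by more than $|R_{ij}|$. If both exceed $x/2$, then $V=1-0-1$. If exactly one does, the first two terms of $V$ cancel and the third is zero. If neither does, all terms vanish. Hence
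\[
\E|V|\le C\sum_{i\ne j}\Prob(|\xi_j|>h)\,\Prob\big(|\xi_i-x/2|\le|R_{ij}|\le x/4\big)+O(T(x)^3).
\]
The last probability is at most $T(x/(4|c_i|))$, and the bound $O(T(x)^2)$ follows from \eqref{potter}. None of these bounds increases when terms are deleted. Under the additional assumption, conditioning on $R_{ij}$ bounds the last probability by
\[
C|c_i|^\alpha x^{-\alpha}\big(\E\min(|R_{ij}|/x,1)+x^{-\eta}\big)\le C|c_i|^\alpha x^{-\alpha-\eta}.\qedhere
\]
\end{proof}

Define the linear operators
\begin{align*}
\cA f(x)&=\frac12\sum_j\sum_\pm\E\Big[f\Big(\frac{x\mp R_j}{|c_j|}\Big);\pm R_j\le\frac x2\Big],\\
\cA^\circ f(x)&=\frac12\sum_j\sum_\pm\pm\varsigma_j\E\Big[f\Big(\frac{x\mp R_j}{|c_j|}\Big);\pm R_j\le\frac x2\Big].
\end{align*}
Lemma \ref{split}, applied to $X$ and $-X$, gives
\begin{equation}
\Fb=\cA T+\cA^\circ T^\circ+O(T^2).\label{AT}
\end{equation}
If $g\in\RV_{-s}$ with $s>0$, and $e\in\mathbb R$, then \eqref{potter} and dominated convergence show that
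\begin{equation}
f=(e+o(1))g\quad\Longrightarrow\quad\cA f=(eD(s)+o(1))g,\qquad\cA^\circ f=o(g).\label{Af}
\end{equation}

For small $\tau$ the terms $\xi_j$ do not interact at second order. The hypothesis of the next lemma may be put on either tail, which is what makes the inverse problem accessible.

\begin{lem}\label{lin}
Let $|B|\in\RV_{-\tau}$ with $0\le\tau<\min(1,\alpha)$. Suppose that for $H=T$ or for $H=\Fb$, uniformly in $h\ge0$,
\begin{equation}
H(x)-H(x+h)\le H(x)\{Ch/x+o(|B(x)|)\}.\label{mod}
\end{equation}
This holds in particular if $H\in\ERV(\rho)$ with remainder function $B$. Then
\[
\Fb(x)=\sum_jT(x/|c_j|)+o(T(x)|B(x)|).
\]
\end{lem}

\begin{proof}
For $H\in\ERV(\rho)$, \eqref{mod} follows from Lemma \ref{rep} and uniform convergence if $h\le x$, and it is trivial if $h>x$.

Choose $j_0$ with $|c_{j_0}|=1$ and $M$ with $\Prob(|R_{j_0}|\le M)\ge1/2$. By independence,
\[
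T(x)-T(x+h)\le2\{\Fb(x-M)-\Fb(x+h+M)\}.
\]
Since $1/x=o(|B(x)|)$, \eqref{mod} for $\Fb$ implies \eqref{mod} for $T$. The increments of $T_{j\pm}$ are bounded by those of $T(\cdot/|c_j|)$. Applying \eqref{potter} to $T$ and $T|B|$, we obtain uniformly in $j$ and $u\in\mathbb R$
\[
\big|T_{j\pm}(x-u)\one\{u\le x/2\}-T_{j\pm}(x)\big|\le C|c_j|^{\alpha/2}T(x)\{\min(|u|/x,1)+o(|B(x)|)\}.
\]
For $\tau<\eta<\min(1,\alpha)$ we have $\E\min(|R_j|/x,1)\le Cx^{-\eta}=o(|B(x)|)$. Also $T=o(|B|)$. The claim follows from \eqref{AT}.
\end{proof}

For larger $\tau$ the interaction has to be computed. Given $p>0$ and real $m,m^\circ$, put
\[
\Delta(x)=T(x)-p(x-m)^{-\alpha},\qquad\Delta^\circ(x)=T^\circ(x)-px^{-\alpha}(\beta+\alpha m^\circ/x).
\]
Let $p_X=pD(\alpha)$ and $w_j=|c_j|^\alpha/D(\alpha)$. Let $J(x)=x^{-\kappa}\log x$ if $\alpha\in\{1,2\}$, and $J(x)=x^{-\kappa}$ otherwise. With sums over ordered pairs, define
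\begin{equation}
K=\begin{cases}
\displaystyle-\frac{\Gamma(1-\alpha)\Gamma(2\alpha)}{\Gamma(\alpha)}\,p_X\sum_{i\ne j}w_iw_j\Big(\cos^2\frac{\pi\alpha}2-\beta^2\varsigma_i\varsigma_j\sin^2\frac{\pi\alpha}2\Big),&\alpha<2,\ \alpha\ne1,\\[3mm]
\displaystyle\beta^2p_X\sum_{i\ne j}\varsigma_i\varsigma_jw_iw_j,&\alpha=1,\\[3mm]
\displaystyle6p_X\sum_{i\ne j}w_iw_j,&\alpha=2,\\[3mm]
\displaystyle\frac{\alpha(\alpha+1)}2\Big\{\sum_jw_j\big(\E R_j^2+2m^\circ c_j\E R_j+m^2c_j^2\big)-m_X^2\Big\},&\alpha>2,
\end{cases}\label{K}
\end{equation}
where in the last case $m_X=\sum_jw_j(m|c_j|+\beta\varsigma_j\E R_j)$.

\begin{lem}\label{inter}
Suppose that $\Delta$ and $\Delta^\circ$ are $O(x^{-\alpha-\eta})$ for some $\eta>0$. Then, for some real $m_X$ and a possibly smaller $\eta>0$,
\[
\Fb(x)=p_X(x-m_X)^{-\alpha}\{1+KJ(x)+O(x^{-\kappa-\eta})\}+\cA\Delta(x)+\cA^\circ\Delta^\circ(x),
\]
except that for $\alpha=2$ the $O$-term is $O(x^{-2})$.
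\end{lem}

\begin{proof}
Take $\eta<\min(1,\alpha)$ smaller than all non-zero numbers among $|\alpha-1|$ and $|\alpha-2|$. We apply \eqref{spl} to $\pm X$. After removal of the parts $\Delta$ and $\Delta^\circ$, which produce $\cA\Delta+\cA^\circ\Delta^\circ$, the function $T_{j\pm}(y)$ becomes
\[
p_{j\pm}y^{-\alpha}+\tfrac12p_Xw_j\big\{\alpha(m|c_j|\pm m^\circ c_j)y^{-\alpha-1}+\tfrac12\alpha(\alpha+1)m^2c_j^2y^{-\alpha-2}+O(y^{-\alpha-3})\big\},
\]
with $p_{j\pm}=\frac12p_Xw_j(1\pm\beta\varsigma_j)$. In the first sum of \eqref{spl}, a power $y^{-s}$ contributes $x^{-s}\E g_s(\pm R_j/x)$, where
\[
g_s(u)=(1-u)^{-s}\one\{u\le1/2\}.
\]

\emph{The case $\alpha>2$.} For all real $u$ we have $|g_s(u)-1-su-\frac12s(s+1)u^2|\le C|u|^{2+\eta}$. The last two terms of \eqref{spl} are $O(x^{-2\alpha})$. Collecting powers gives
\[
p_Xx^{-\alpha}\big\{1+\alpha m_Xx^{-1}+\big(K+\tfrac12\alpha(\alpha+1)m_X^2\big)x^{-2}+O(x^{-2-\eta})\big\},
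\]
which is the assertion.

\emph{Preparation for $\alpha\le2$.} Since $|g_s(u)-1|\le C\min(|u|,1)$, we have $\E g_s(\pm R_j/x)=1+O(x^{-\eta})$, and even $1+O(1/x)$ if $\alpha>1$. Up to the permitted error, the powers beyond $y^{-\alpha}$ therefore contribute a multiple of $x^{-\alpha-1}$. Every such multiple can be absorbed into $m_X$. The same bound and Lemma \ref{split}, applied to $\pm R_j$, give uniformly in $j$
\begin{equation}
\Big|\Prob(\pm R_j>y)-y^{-\alpha}\sum_{i\ne j}p_{i\pm}\Big|\le Cy^{-\alpha-\eta}.\label{Rtail}
\end{equation}
By enlarging $C$ this holds for all $y>0$. Put $\tilde g(u)=g_\alpha(u)-1$ if $\alpha<1$. If $\alpha=1$ subtract in addition $u\one\{|u|\le1/2\}$, and if $1<\alpha<2$ subtract in addition $\alpha u$. In these three cases $\int(|u|^{-\alpha}+|u|^{-\alpha-\eta})\,|d\tilde g(u)|<\infty$. Integration by parts and \eqref{Rtail} yield
\begin{equation}
\E\tilde g(R_j/x)=x^{-\alpha}\sum_{i\ne j}(a_+p_{i+}+a_-p_{i-})+O(x^{-\alpha-\eta}),\qquad a_\pm=\alpha\int_0^\infty\tilde g(\pm u)u^{-\alpha-1}du.\label{gt}
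\end{equation}

\emph{The case $\alpha<2$, $\alpha\ne1$.} The numbers $a_\pm$ are finite parts of Beta integrals. First,
\[
a_-=\alpha\Gamma(-\alpha)\Gamma(2\alpha)/\Gamma(\alpha)=-\Gamma(1-\alpha)\Gamma(2\alpha)/\Gamma(\alpha).
\]
Let $I_1$ and $I_2$ be the finite parts of the integrals of $u^{-\alpha-1}(1-u)^{-\alpha}$ and $u^{-\alpha}(1-u)^{-\alpha-1}$ over $(0,1/2)$. Then $a_+=\alpha I_1$. Differentiating $(u(1-u))^{-\alpha}$ gives $\alpha(I_2-I_1)=4^\alpha$, and symmetry about $1/2$ gives $I_1+I_2=\Gamma(-\alpha)^2/(2\Gamma(-2\alpha))$. By the reflection formula,
\[
2a_++4^\alpha=-\Gamma(1-\alpha)^2/\Gamma(1-2\alpha)=2a_-\cos\pi\alpha .
\]
For $\alpha<1$ this is the constant known for two non-negative summands \cite{OW}. The second sum in \eqref{spl} equals $\frac124^\alpha x^{-2\alpha}\sum_{i\ne j}p_{i+}p_{j+}+O(x^{-2\alpha-\eta})$. So the coefficient of $x^{-2\alpha}$ in $\Prob(X>x)$ is
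\[
a_-\sum_{i\ne j}p_{j+}(p_{i+}\cos\pi\alpha+p_{i-}).
\]
Adding the coefficient for $-X$ gives $p_XK$. For $\alpha>1$ the subtracted linear term only changes $m_X$.

\emph{The case $\alpha=1$.} Now \eqref{gt} and the second sum in \eqref{spl} only change $m_X$. By \eqref{Rtail},
\[
\E[R_j;|R_j|\le x/2]=\log x\sum_{i\ne j}(p_{i+}-p_{i-})+C_j+O(x^{-\eta})
\]
with bounded constants $C_j$. The coefficient of $x^{-2}\log x$ in $\Fb$ is thus $\sum_{i\ne j}(p_{i+}-p_{i-})(p_{j+}-p_{j-})=p_XK$.

\emph{The case $\alpha=2$.} Here $|g_2(u)-1-2u-3u^2\one\{|u|\le1/2\}|\le C\min(|u|^3,|u|)$, and at $u=\pm R_j/x$ this bound has expectation $O(x^{-2})$. By \eqref{Rtail}, $\E[R_j^2;|R_j|\le x/2]=2p_X(1-w_j)\log x+O(1)$. This gives the stated $K$.
\end{proof}

When $\tau\ge\min(1,\alpha)$ we need the two tails of $Z_0$ to be balanced to second order. With $B$ the remainder function of $T$, we then assume that for some real $e_0,\dots,e_3$
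\begin{equation}
T^\circ(x)=e_3T(x)+x^{-\alpha}\big\{e_0+e_1x^{-1}+e_2x^{-2}+o(|B(x)|+x^{-\kappa})\big\}.\tag{A.4}
\end{equation}
This is automatic if $Z_0$ is symmetric or bounded on one side. In \eqref{K} we take $p$ and $m$ from Lemma \ref{rep}, and $m^\circ=e_3m+e_1/(\alpha p)$.

\begin{theo}\label{direct}
Let $T\in\ERV(\rho,A_Z)$ with remainder function $B$. If $\rho\le\max(-\gamma,-1)$, assume \textup{(A.4)}. Put $d=D(\alpha+\tau)/D(\alpha)$.
\begin{enumerate}
\item[(i)] If $\rho>\rho_*$, then $\Fb\in\ERV(\rho,A)$ with remainder function asymptotic to $d\,B$, and
\[
A(t)\sim\frac{D(\alpha+\tau)}{D(\alpha)^{1-\rho}}\,A_Z(t).
\]
\item[(ii)] If $\rho<\rho_*$ and $K\ne0$, then $\Fb\in\ERV(\rho_*)$ with remainder function asymptotic to $KJ(x)$, or to $K/x$ if $\gamma=1$. The same holds if $T(x)=p(x-m)^{-\alpha}$ for large $x$, \textup{(A.4)} holds with $B=0$, and $K\ne0$.
\item[(iii)] Let $\rho=\rho_*$ and $\gamma\ne1$. If $B/J$ has a limit in $[-\infty,\infty]$ different from $-K/d$, then $\Fb\in\ERV(\rho_*)$ with remainder function asymptotic to $d\,B+KJ$.
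\end{enumerate}
On the other hand, for every filter and every $\gamma\ne1$ there are symmetric innovations with $T\in\ERV(\rho_*)$ such that $\Fb$ is not $\ERV$ with any parameter.
\end{theo}

\begin{proof}
Let first $\tau<\min(1,\alpha)$, so that Lemma \ref{lin} applies. If $\tau>0$, dominated convergence gives $\Fb(x)=p_Xx^{-\alpha}\{1+(d+o(1))B(x)\}$. For $\tau=0$ we use the following consequence of Potter's bounds, applied to the increments $\Lambda(xy)-\Lambda(x)$:
\begin{equation}
\Lambda\in\Pi(\ell),\ s>0\quad\Longrightarrow\quad\sum_j|c_j|^s\Lambda(\cdot/|c_j|)\in\Pi(D(s)\ell).\label{Pi}
\end{equation}
With $\Lambda(x)=x^\alpha T(x)$ and $s=\alpha$, this shows that $\Fb$ has the form required in Lemma \ref{rep}.

Now let $\tau\ge\min(1,\alpha)$. By (A.4), $\Delta^\circ$ is a linear combination of $\Delta$ and $x^{-\alpha-2}$, up to $o(x^{-\alpha}(|B|+x^{-\kappa}))$. Hence Lemma \ref{inter} applies. If $\tau\ne1$, then \eqref{Af} gives
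\[
\Fb(x)=p_X(x-m_X)^{-\alpha}\big\{1+d\,B(x)+KJ(x)+o(|B(x)|+J(x))\big\}.
\]
This proves (iii), and (i) for $\tau\ne1$. In the situations of (ii) we have $\Delta=o(x^{-\alpha-\kappa})$, so \eqref{Af} gives $\cA\Delta+\cA^\circ\Delta^\circ=o(x^{-\alpha-\kappa})$. For $\alpha\ne1$ this proves (ii). For $\alpha=1$ we obtain the second form in Lemma \ref{rep}, with $\Lambda(x)=K\log x+m_X+o(1)\in\Pi(K)$.

In (i) the case $\tau=1<\alpha$ remains. Here $\Delta(x)=px^{-\alpha-1}\Lambda(x)$ with $\Lambda\in\Pi(\ell)$ and $\ell(x)=xB(x)$. For $y=x/|c_j|$ and $y'=(x\mp R_j)/|c_j|\ge y/2$,
\[
|\Delta(y')-\Delta(y)|\le Cy^{-\alpha-1}|\Lambda(y)|\min(|R_j|/x,1)+p(y')^{-\alpha-1}|\Lambda(y')-\Lambda(y)|.
\]
As $\Lambda(y)=O(y^{1/2})$, the first term contributes $O(x^{-\alpha-3/2})$ to $\cA\Delta$ and $\cA^\circ\Delta$, and so does the omission of the events $\pm R_j>x/2$. The second term is at most $Cy^{-\alpha-1}|\ell(y)|$, and it is of smaller order for fixed $j$ and $R_j$. Thus
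\[
\cA\Delta(x)=\sum_j\Delta(x/|c_j|)+o(x^{-\alpha}|B(x)|),\qquad\cA^\circ\Delta(x)=o(x^{-\alpha}|B(x)|).
\]
Lemma \ref{inter} and \eqref{Pi} with $s=\alpha+1$ give the claim. In all cases of (i), the formula for $A$ follows from Lemma \ref{rep}, since the ratio of the quantile functions of $|X_0|$ and $|Z_0|$ tends to $D(\alpha)^\gamma$.

For the counterexample let $\tau=\kappa$, and compute $K$ for $p=1$ and $m=m^\circ=\beta=0$. If $\alpha>2$, use also $\E Z_0=0$ and $\E Z_0^2=1$. Then $K\ne0$. Choose symmetric innovations, of variance one if $\alpha>2$, such that for large $x$
\[
T(x)=x^{-\alpha}\{1+J(x)(-K/d+\omega(x))\},\qquad\omega(x)=\frac{\sin\log\log x}{\sqrt{\log x}}.
\]
By Lemma \ref{rep}, $T\in\ERV(\rho_*)$. Since $\Delta'(x)=O(x^{-\alpha-1}J(x))$, we have for small $\eta>0$
\[
\cA\Delta(x)=\sum_j\Delta(x/|c_j|)+O(x^{-\alpha-\eta}J(x))=D(\alpha+\kappa)\Delta(x)+O\big(x^{-\alpha}J(x)/\log x\big).
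\]
Lemma \ref{inter} now gives $\Fb(x)=p_X(x-m_X)^{-\alpha}\{1+J(x)(d\,\omega(x)+O(1/\log x))\}$. The correction takes both signs at arbitrarily large $x$. By the last assertion of Lemma \ref{rep}, $\Fb$ is not $\ERV$.
\end{proof}

\section{From the marginal distribution to the innovations}

Put $u_j=-\log|c_j|\ge0$. On the logarithmic scale, Lemma \ref{lin} leads to the convolution equation
\begin{equation}
v(y)=\sum_j|c_j|^\alpha U(y+u_j),\qquad y\in\mathbb R,\label{conv}
\end{equation}
in which the behaviour of $v$ is known and that of $U$ is sought. The link between remainders and zero-free strips is a classical theme of Tauberian theory; see Ganelius \cite{Ganelius}. Here the kernel is purely atomic, and its transform $D(\alpha+z)$ may vanish on the left edge of the strip. We begin with two classical facts, going back to Bohr and to Wiener, and include their short proofs.

\begin{lem}\label{dir}
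\textup{(a)} If $\Re s_l\to a>0$ and $D(s_l)\to0$, then $D$ has zeros with real parts arbitrarily close to $a$.

\textup{(b)} Let $|D(\alpha+z)|$ be bounded away from zero for $a_1\le\Re z\le a_2$, where $a_1>-\alpha$. Then the measure $\sum_j|c_j|^\alpha\delta_{u_j}$ has a convolution inverse $\sum_{u\in\mathbb R}\nu_u\delta_u$ with
\[
\sum_u|\nu_u|\max(e^{-a_1u},e^{-a_2u})<\infty.
\]
In particular, $\sum_u\nu_ue^{-zu}=1/D(\alpha+z)$ in this strip.
\end{lem}

\begin{proof}
(a) The functions $D(\cdot+i\Im s_l)$ form a normal family on $\Re s>0$, and every limit function vanishes at $a$. It does not vanish identically, because $D(s)\to\#\{j:|c_j|=1\}$ uniformly as $\Re s\to\infty$. Apply Hurwitz's theorem.

(b) The discrete measures with the stated summability form a commutative Banach algebra with unit. Its characters are given by $\delta_u\mapsto e^{-au}\chi(u)$, where $a\in[a_1,a_2]$ and $\chi$ is a unimodular character of the discrete group $\mathbb R$. Indeed, the logarithm of the modulus of a character is additive and locally bounded in $u$, hence linear. By Kronecker's theorem, $\chi$ can be approximated on finite sets by functions $e^{-itu}$. So the Gelfand transform of our measure takes its values in the closure of the range of $D(\alpha+z)$ on the strip. It has no zero, and the measure is invertible.
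\end{proof}

\begin{lem}\label{tauber}
Let $0<\tau<\alpha$ and assume \eqref{Z}. Let $U$ be bounded and right-continuous, with $U=0$ on $(-\infty,0)$ and $U(y)\to0$ as $y\to\infty$. Define $v$ by \eqref{conv}. If $v(\log x)$ has ultimately constant sign and its modulus is in $\RV_{-\tau}$, then
\[
U(y)\sim v(y)/D(\alpha+\tau)\qquad(y\to\infty).
\]
\end{lem}

\begin{proof}
Put $a=\tau/5$. Since $D'$ is bounded on $\Re s\ge\alpha$, condition \eqref{Z} and Lemma \ref{dir}(a) show that $|D(\alpha+z)|$ is bounded away from zero on $a\le\Re z\le\tau+\varepsilon$, for some $0<\varepsilon<\tau/2$. Take $\nu$ from Lemma \ref{dir}(b) for this strip, and put
\[
U_1(y)=\sum_u\nu_uv(y+u).
\]
As $|v(y)|\le Ce^{-ay}$ on $\mathbb R$, the series converges locally uniformly. So $U_1$ is right-continuous, and $|U_1(y)|\le Ce^{-ay}$. For large $y$ and all $u$,
\[
|v(y+u)|\le C|v(y)|e^{-\tau u+\varepsilon|u|}.
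\]
This is Potter's bound when $y+u$ exceeds a fixed constant. Otherwise it holds because $v$ is bounded and $|v(y)|e^{(\tau+\varepsilon)y}\to\infty$. By dominated convergence, $U_1(y)\sim v(y)/D(\alpha+\tau)$. It remains to prove that $U=U_1$.

Write $\hat f(z)=\int e^{zy}f(y)\,dy$. By Fubini's theorem, $\hat v(z)=D(\alpha+z)\hat U(z)$ for $-\alpha<\Re z<0$. The integral $\hat v$ converges absolutely in $-\alpha<\Re z<\tau$ and is bounded on closed substrips. Thus
\[
N(z)=\hat v(z)/D(\alpha+z)
\]
is meromorphic in that strip. It equals $\hat U$ for $\Re z<0$ and $\hat U_1$ for $\Re z=a$. By \eqref{Z} it has no pole with $\Re z>0$. It has none on the imaginary axis either, since $U\to0$ implies $\hat U(z)=o(1/|\Re z|)$ as $\Re z\uparrow0$. So $N$ is analytic.

Next we show that $N$ is bounded on $|\Re z|\le a$. For $z_0$ in this strip, the disc $\mathcal D_0$ of radius $a$ about $z_0$ lies in the disc $\mathcal D_1$ of radius $3a$ about $z_1=a+i\Im z_0$. On $\mathcal D_1$ the function $\log(D(\alpha-2a)/|D(\alpha+z)|)$ is non-negative and superharmonic. Its mean over $\mathcal D_1$ is at most its value at $z_1$, which is bounded independently of $z_0$. Its mean over $\mathcal D_0$ is at most nine times as large. Since $\log|N(z_0)|$ is at most the mean of $\log|\hat v(z)|-\log|D(\alpha+z)|$ over $\mathcal D_0$, the bound follows.

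By Cauchy's theorem, for $\delta>0$ the integrals $(2\pi i)^{-1}\int N(z)e^{\delta z^2-zy}dz$ over the lines $\Re z=-a$ and $\Re z=a$ agree. They are the convolutions of $U$ and of $U_1$ with the centred normal density of variance $2\delta$, evaluated at $y$. Letting $\delta\to0$ gives $U=U_1$ almost everywhere, and then everywhere by right-continuity.
\end{proof}

We can now characterize the filters for which the marginal distribution determines the second-order behaviour of the innovations.

\begin{theo}\label{inverse}
Fix $\gamma>0$, $\rho\in(\rho_*,0]$ and a filter satisfying \textup{(A.3)}. The following are equivalent.
\begin{enumerate}
\item[(a)] For all innovations satisfying \textup{(A.2)}, $\Fb\in\ERV(\rho)$ implies $T\in\ERV(\rho)$.
\item[(b)] $\rho>-\gamma$, and \eqref{Z} holds with $\tau=-\rho/\gamma$.
\end{enumerate}
If \textup{(b)} fails, there is a counterexample with symmetric, absolutely continuous innovations.
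\end{theo}

\begin{proof}
Assume (b), so that $\tau<\min(1,\alpha)$. Let $\Fb\in\ERV(\rho)$ with remainder function $B$. Lemma \ref{lin} applies with $H=\Fb$.

If $\tau>0$, write $\Fb(x)=p_Xx^{-\alpha}(1+B(x))$ and put
\[
U(y)=\big(e^{\alpha y}T(e^y)-p_X/D(\alpha)\big)\one\{y\ge0\}.
\]
Then $U\to0$ by \eqref{first}, and $v(y)\sim p_XB(e^y)$ by Lemma \ref{lin}. Lemmas \ref{tauber} and \ref{rep} give $T\in\ERV(\rho)$.

If $\tau=0$, put $U(y)=e^{\alpha y}T(e^y)\one\{y\ge0\}$ and $\ell(x)=x^\alpha\Fb(x)B(x)$. By Lemma \ref{lin}, $v(\log x)\in\Pi(\ell)$. By \eqref{Z} and uniform continuity, $|D(\alpha+z)|$ is bounded away from zero on a strip $|\Re z|\le\varepsilon$. Take $\nu$ for this strip. Since $U(y)=O(e^{\varepsilon|y|})$, Fubini's theorem gives $U=\sum_u\nu_uv(\cdot+u)$. For fixed $h$, as in the preceding proof,
\[
|v(y+u+h)-v(y+u)|\le C|\ell(e^y)|e^{\varepsilon|u|}
\]
for large $y$ and all $u$. Hence $(U(y+h)-U(y))/\ell(e^y)\to h/D(\alpha)$, and $T\in\ERV(0)$. This proves (a).

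Now suppose that (b) fails. In each of three cases we specify, for large $x$, a smooth $T$ with $xT'(x)/T(x)\to-\alpha$, and complete it to the tail of a symmetric law with a density. Such a $T$ satisfies \eqref{mod}. In the first two cases $\tau<\min(1,\alpha)$, and we start from
\[
T_0(x)=x^{-\alpha}(1+x^{-\tau}),\ B(x)=x^{-\tau}\quad(\tau>0),\qquad T_0(x)=x^{-\alpha}\log x,\ B(x)=\frac1{\log x}\quad(\tau=0).
\]

\emph{Case 1: $\tau<1$ and $D(s_0)=0$ with $\alpha<\Re s_0<\alpha+\tau$.} We move the log-periodic construction of \cite{JMRS} off the line $\Re s=\alpha$ and set $T(x)=T_0(x)+\Re x^{-s_0}$. Then $\sum_jT(x/|c_j|)=\sum_jT_0(x/|c_j|)$ for large $x$, so $\Fb\in\ERV(\rho)$ by Lemma \ref{lin}. As $s_0$ is not real, $T(x)-x^{-\alpha}$ keeps changing sign, and $T$ is not $\ERV$.

\emph{Case 2: $\tau<1$ and $D(\alpha+\tau+it_l)\to0$ for some real sequence $t_l$.} We may assume $\inf|t_l|>0$. Let $0\le\chi\le1$ be smooth, supported in $[0,1]$ and equal to one on $[1/3,2/3]$. Choose $y_{l+1}\ge y_l+2l$ growing so fast that $|t_l|B(e^{y_l})\to0$. Put
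\[
\psi(y)=\sum_l\chi\Big(\frac{y-y_l}l\Big)\cos(t_ly),\qquad T(x)=T_0(x)\{1+B(x)\psi(\log x)\}.
\]
For fixed $M$ and large $y$, the interval $[y,y+M]$ meets the support of at most one summand, say the $l$th, and the factor $\chi$ varies by $O(M/l)$ on it. Therefore
\[
\Big|\sum_j|c_j|^{\alpha+\tau}\psi(y+u_j)\Big|\le|D(\alpha+\tau+it_l)|+\frac{CM}l+2\sum_{j:\,u_j>M}|c_j|^{\alpha+\tau},
\]
where the first two terms are absent if no support is met. So the left side tends to zero. Since $T_0B\in\RV_{-\alpha-\tau}$, we get $\sum_jT(x/|c_j|)=\sum_jT_0(x/|c_j|)+o(T(x)B(x))$, and again $\Fb\in\ERV(\rho)$. But $\psi$ runs from $1$ to $-1$ and back on arbitrarily remote intervals of bounded length. This contradicts the locally uniform convergence implied by Lemma \ref{rep}, so $T\notin\ERV(\rho)$.

\emph{Case 3: $1\le\tau<\kappa$.} Let $B(x)=x^{-\tau}/\log x$. Let $T_0(x)=x^{-\alpha}(1+B(x))$ if $\tau>1$, and $T_0(x)=x^{-\alpha}(1+x^{-1}\log\log x)$ if $\tau=1$. Then $T_0\in\ERV(\rho)$ with remainder function $B$. Put
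\[
T=T_0+\Delta_1,\qquad\Delta_1(x)=x^{-\alpha}B(x)\sin\varphi(x),\qquad\varphi(x)=x\sqrt{\log x}.
\]
As in Case 2, $T\notin\ERV(\rho)$. Since $\varphi''\to0$, for fixed $j$ and $R_j$ we have
\[
\varphi\big((x\mp R_j)/|c_j|\big)=\varphi(x/|c_j|)\mp\varphi'(x/|c_j|)R_j/|c_j|+o(1).
\]
Here $\varphi'\to\infty$, and $R_j$ has a density because there are two non-zero coefficients. The Riemann--Lebesgue lemma and dominated convergence give $\cA\Delta_1=o(x^{-\alpha}B)$. So $\Delta_1$ is negligible in Lemma \ref{inter}, and the proof of Theorem \ref{direct}(i) shows that $\Fb\in\ERV(\rho)$.
\end{proof}

If zeros approach the left edge of the strip, the innovations need not satisfy any polynomial remainder bound.

\begin{theo}\label{slow}
Suppose that $D$ has zeros $s_l$ whose real parts decrease strictly to $\alpha$. For every $\rho\in(\rho_*,0)$ there are symmetric, absolutely continuous innovations with $x^{\alpha+1}T'(x)\to-\alpha$ such that
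\[
\Fb(x)=D(\alpha)x^{-\alpha}+(D(\alpha+\tau)+o(1))x^{-\alpha-\tau},
\]
so that $\Fb\in\ERV(\rho)$, while $x^\alpha T(x)-1$ is not $O(x^{-\varepsilon})$ for any $\varepsilon>0$.
\end{theo}

\begin{proof}
Let $a_l=2^{-l}(1+|s_l|)^{-2}$ and, for large $x$,
\[
T(x)=x^{-\alpha}+x^{-\alpha-\tau}+\sum_la_l\Re x^{-s_l}.
\]
Then $x^{\alpha+1}T'(x)\to-\alpha$ and $T''(x)=O(x^{-\alpha-2})$. On $\{|R_j|\le x/2\}$ the first-order Taylor terms for the two signs in $\cA T$ cancel. So $\cA T(x)$ differs from $\sum_jT(x/|c_j|)$ by at most
\[
Cx^{-\alpha}\sup_j\E\min(R_j^2/x^2,1)=o(x^{-\alpha-\tau}),
\]
because $\tau<\kappa$. The expansion of $\Fb$ now follows from \eqref{AT} and $D(s_l)=0$.

Put $z_l=s_l-\alpha$ and $U(y)=\sum_la_l\Re e^{-z_ly}$. Zeros of $D$ are isolated, so $|z_l|\to\infty$. For $\Re z<0$,
\[
\int_0^\infty e^{zy}U(y)\,dy=\frac12\sum_la_l\Big(\frac1{z_l-z}+\frac1{\bar z_l-z}\Big).
\]
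The right side is meromorphic in $\mathbb C$ with a pole at every $z_l$. If $U(y)=O(e^{-\varepsilon y})$, the left side would be analytic for $\Re z<\varepsilon$. This is impossible since $\Re z_l\to0$.
\end{proof}

The extremal index of $|X_n|$ is $\theta=1/D(\alpha)$; see \cite{DR}. Let $j_0$ be an index with $|c_{j_0}|=1$.

\begin{cor}\label{half}
If $\theta\ge1/2$, then \eqref{Z} holds for every $\tau>0$. Consequently, for $\max(-\gamma,-1)<\rho<0$,
\[
\Fb\in\ERV(\rho)\iff T\in\ERV(\rho).
\]
If $\theta<1/2$ and the numbers $u_j$, $j\ne j_0$, are linearly independent over $\mathbb Q$, then \eqref{Z} fails for every $\tau>0$ and Theorem \ref{slow} applies. For moving averages of a fixed finite order, this independence holds for Lebesgue almost all coefficients.
\end{cor}

\begin{proof}
If $\theta\ge1/2$, then $\sum_{j\ne j_0}|c_j|^\alpha\le1$. Either $D\equiv2$, or $|D(a+it)|\ge1-\sum_{j\ne j_0}|c_j|^a>0$ for all $a>\alpha$. This gives \eqref{Z}, and Theorems \ref{direct} and \ref{inverse} apply.

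If $\theta<1/2$, then $\sum_{j\ne j_0}|c_j|^a>1$ for all $a$ in a right neighbourhood of $\alpha$. For every sufficiently large finite set $I\not\ni j_0$, the lengths $1$ and $|c_j|^a$, $j\in I$, satisfy the polygon inequality. So $1+\sum_{j\in I}\omega_j|c_j|^a=0$ for some unimodular $\omega_j$. By Kronecker's theorem the $\omega_j$ can be approximated simultaneously by $|c_j|^{it}$. Letting $I$ increase gives $\inf_t|D(a+it)|=0$. By Lemma \ref{dir}(a), the real parts of the zeros are dense in that neighbourhood. Finally, each rational relation between the $u_j$ defines a null set of coefficients.
\end{proof}

\section{Asymptotic normality of the likelihood moment estimators}

In this section $\Fb\in\ERV(\rho,A)$, with quantile function $b$ and scale function $\sigma$ as in Definition \ref{def}, and
\begin{equation}
k\to\infty,\qquad k/n\to0,\qquad\sqrt kA(n/k)\to\lambda\in\mathbb R.\tag{A.5}
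\end{equation}
Put $b_n=b(n/k)$ and $\sigma_n=\sigma(n/k)$, so that $\gamma b_n/\sigma_n\to1$. Define
\[
W_t=1+\gamma(|X_t|-b_n)/\sigma_n,\qquad Q_n(x)=1+\gamma(b(nx/k)-b_n)/\sigma_n.
\]
Locally uniformly in $x>0$ we have $Q_n(x)=x^\gamma+\gamma A(n/k)(h_\rho(x)+o(1))$. By inversion,
\begin{equation}
\frac nk\Prob(W_0>w)=w^{-\alpha}+k^{-1/2}\big(\lambda w^{-\alpha-1}h_\rho(w^\alpha)+o(1)\big)\label{Wtail}
\end{equation}
locally uniformly in $w>0$. Note that $h_\rho(1)=0$. For a function $\phi$ vanishing near zero let
\[
\phi^*(z)=\sum_j\phi(|c_j|z),\qquad S_n(\phi)=\frac1{\sqrt k}\sum_{t=1}^n\big\{\phi^*(|Z_t|/b_n)-\E\phi^*(|Z_0|/b_n)\big\}.
\]
The next lemma avoids mixing conditions by means of a standard coupling bound for martingale projections; see Wu \cite{Wu}.

\begin{lem}\label{sums}
Let $\phi_n=\phi$ be a Lipschitz function that vanishes on $(-\infty,1/4]$ and satisfies $|\phi'(w)|\le C/w$ for $w>1/4$. Alternatively, let $\phi=\one_{(1,\infty)}$ and $\phi_n=\one_{(w_*,\infty)}$, where $w_*=1+z/\sqrt k$ with $z$ fixed. Then
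\[
\frac1{\sqrt k}\sum_{t=1}^n\{\phi_n(W_t)-\E\phi_n(W_0)\}=S_n(\phi)+o_P(1).
\]
\end{lem}

\begin{proof}
In the second case replace $\phi_n$ by the ramp rising linearly from $0$ at $w_*$ to $1$ at $w_*+1/k$. By \eqref{Wtail}, this changes the left side by $o(1)$ in $L^1$. Put
\[
\zeta_t=\phi_n(W_t)-\sum_j\phi(|c_jZ_{t-j}|/b_n).
\]
By Potter's bounds, for $l=2,4$,
\begin{equation}
\E|\phi_n(W_0)|^l\le Ck/n,\qquad\E|\phi(|c_jZ_0|/b_n)|^l\le C|c_j|^{\alpha/2}k/n.\label{mom}
\end{equation}
Thus $\E\zeta_0^4\le Ck/n$. Also $\Prob(\zeta_0\ne0)\le Ck/n$.

Fix a small $\delta>0$. By \eqref{big}, outside an event of probability $o(k/n)$, the $|\xi_j|$ other than the largest add up to at most $\delta b_n$. Then $|\zeta_0|\le C\delta$ for large $n$, unless in the second case the largest lies within $3\delta b_n$ of $b_n$. That has probability at most $C\delta k/n$ for large $n$. By the Cauchy--Schwarz inequality, $\limsup(n/k)\E\zeta_0^2\le C\sqrt\delta$. Hence $\E\zeta_0^2=o(k/n)$.

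Let a prime indicate that $Z_0$ is replaced by an independent copy. We claim that for some $\eta>0$
\begin{equation}
\E(\zeta_j-\zeta_j')^2\le C|c_j|^\eta k/n.\label{couple}
\end{equation}
By \eqref{mom} it suffices to treat $\phi_n(W_j)-\phi_n(W_j')$, and only when $\varepsilon_j=|c_j|^{1/2}\le1/16$. The event $\{|c_j||Z_0-Z_0'|>\varepsilon_jb_n\}$ has probability at most $C|c_j|^{\alpha/4}k/n$, so by \eqref{mom} it contributes at most $C|c_j|^{\alpha/8}k/n$. Off this event $|W_j-W_j'|\le2\varepsilon_j$. In the first case the difference is then at most $C\varepsilon_j\one\{W_j>1/8\}$. For the ramp it is at most
\[
\min(1,2k\varepsilon_j)\,\one\{|W_j-w_*|\le2\varepsilon_j+1/k\}.
\]
By \eqref{Wtail}, the second moment of this is at most $C\min(1,k\varepsilon_j)^2(\varepsilon_j+k^{-1/2})k/n\le C\varepsilon_j^{1/2}k/n$. This proves \eqref{couple}.

Let $\mathcal F_t$ be generated by $Z_s$, $s\le t$. For fixed $j$, the variables $\E(\zeta_t\mid\mathcal F_{t-j})-\E(\zeta_t\mid\mathcal F_{t-j-1})$ are orthogonal, and their $L^2$ norm is at most $\min(\|\zeta_0\|_2,\|\zeta_j-\zeta_j'\|_2)$. By dominated convergence,
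\[
\Big\|\sum_{t=1}^n(\zeta_t-\E\zeta_t)\Big\|_2\le\sqrt n\sum_j\min(\|\zeta_0\|_2,\|\zeta_j-\zeta_j'\|_2)=o(\sqrt k).
\]
Finally, replacing $Z_{t-j}$ by $Z_t$ in $\sum_{t\le n}\sum_j\phi(|c_jZ_{t-j}|/b_n)$ changes this sum by at most $C\sum_j(j|c_j|^{\alpha/2}k/n)^{1/2}=o(1)$ in $L^2$.
\end{proof}

As in \cite{MH2}, the limit involves
\[
L=\begin{pmatrix}-\dfrac{(1-r)(1+\gamma)}{\gamma r}&\dfrac{(1-r)^2(1+\gamma-r)}{r^2}\\[3mm]\dfrac{1+\gamma}{\gamma r}&-\dfrac{(1-r)^2(1+\gamma-r)}{r^2}\end{pmatrix},\qquad
\Phi(w)=\one\{w>1\}\begin{pmatrix}\log w-\dfrac\gamma{1+\gamma}\\[3mm]w^{r/\gamma}-1-\dfrac r{1+\gamma-r}\end{pmatrix}.
\]
Put $\Sigma=D(\alpha)^{-1}\int_1^\infty\Phi^*(z)\Phi^*(z)^T\alpha z^{-\alpha-1}dz$.

\begin{theo}\label{clt}
Let $\Fb\in\ERV(\rho,A)$, let \textup{(A.5)} hold, and let $r<0$. Then
\begin{equation}
\sqrt k\begin{pmatrix}\hat\gamma-\gamma\\\hat\sigma/\sigma(n/k)-1\end{pmatrix}\overset D\to N\left(\frac\lambda{(1-\rho)(1-r-\rho)}\begin{pmatrix}1-r\\-\rho\end{pmatrix},\ L\Sigma L^T\right).\label{limit}
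\end{equation}
\end{theo}

\begin{proof}
Let $f_0=\one_{(1,\infty)}$, $f_1(w)=f_0(w)\log w$ and $f_2(w)=f_0(w)(w^{r/\gamma}-1)$. Let $\hat W=W_{n,n-k}$. By Lemma \ref{sums} and \eqref{Wtail}, for every $z$,
\[
k^{-1/2}\big(\#\{t\le n:W_t>1+z/\sqrt k\}-k\big)=S_n(f_0)-\alpha z+o_P(1).
\]
The left side is non-positive exactly when $\sqrt k(\hat W-1)\le z$. As $S_n(f_0)$ is tight, it follows that
\begin{equation}
\sqrt k(\hat W-1)=\gamma S_n(f_0)+o_P(1).\label{order}
\end{equation}

With $V_t=1+g(W_t-w)_+/(\gamma s)$ put
\[
\Psi_n(g,s,w)=\Big(\frac1k\sum_{t=1}^n\log V_t-g,\ \ \frac1k\sum_{t=1}^n(V_t^{r/g}-1)-\frac r{1-r}\Big)^T.
\]
Equations \eqref{LME} say that $\Psi_n(\hat\gamma,\hat\sigma/\sigma_n,\hat W)=0$, whether or not there are ties.

For $i=1,2$ we have $(n/k)\E f_i(W_0)=\int_1^\infty f_i(Q_n(x))x^{-2}dx$. For $x\ge1$ and large $n$, Theorem 2.3.6 of \cite{dHF} gives $|Q_n(x)-x^\gamma|\le C|A(n/k)|x^{\gamma+1/4}$, and Potter's bounds give $Q_n(x)\ge x^{\gamma-1/4}/C$. By dominated convergence,
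\[
\sqrt k\int_1^\infty\{f_i(Q_n(x))-f_i(x^\gamma)\}\frac{dx}{x^2}\to\lambda\mu_i,\qquad\mu_i=\gamma\int_1^\infty f_i'(x^\gamma)h_\rho(x)\frac{dx}{x^2}.
\]
Since $\int_1^\infty x^{-a-1}h_\rho(x)\,dx=1/(a(a-\gamma)(a-\gamma-\rho))$ for $a>\gamma$,
\[
\mu_1=\frac\gamma{(1+\gamma)(1-\rho)},\qquad\mu_2=\frac r{(1+\gamma-r)(1-r)(1-r-\rho)}.
\]
With $\mu=(\mu_1,\mu_2)^T$, Lemma \ref{sums} yields
\begin{equation}
\sqrt k\,\Psi_n(\gamma,1,1)=(S_n(f_1),S_n(f_2))^T+\lambda\mu+o_P(1).\label{Psi}
\end{equation}

Lemma \ref{sums} also shows that $k^{-1}\sum_t\delta_{W_t}$ converges weakly on $[1/2,\infty)$, in probability, to $\alpha w^{-\alpha-1}dw$. Near $(\gamma,1,1)$ the summands of $\Psi_n$ are Lipschitz in $(g,s,w)$. Their partial derivatives, as functions of $W_t$, are uniformly bounded and vanish for $W_t\le1/2$. As $(g,s,w)\to(\gamma,1,1)$ they converge uniformly on compact sets not containing $1$. Hence, uniformly on shrinking neighbourhoods of $(\gamma,1,1)$, the Jacobian of $\Psi_n$ (with one-sided derivatives in $w$) converges in probability to
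\[
M=-\begin{pmatrix}\dfrac\gamma{1+\gamma}&\dfrac\gamma{1+\gamma}&\dfrac1{1+\gamma}\\[3mm]\dfrac r{(1-r)^2(1+\gamma-r)}&\dfrac r{(1-r)(1+\gamma-r)}&\dfrac r{\gamma(1+\gamma-r)}\end{pmatrix}.
\]
The first two columns form $-L^{-1}$. By \cite{MH1}, Theorem 1, $(\hat\gamma,\hat\sigma/\sigma_n)\to(\gamma,1)$ in probability under (A.1)--(A.3) and $r<0$. Therefore
\[
0=\Psi_n(\gamma,1,1)+(M+o_P(1))\,(\hat\gamma-\gamma,\ \hat\sigma/\sigma_n-1,\ \hat W-1)^T.
\]
By \eqref{order} and \eqref{Psi}, the left side of \eqref{limit} equals $L(S_n(\Phi)+\lambda\mu)+o_P(1)$. The vector $S_n(\Phi)$ is a sum of iid terms. Its covariance matrix tends to $\Sigma$ by regular variation and $(n/k)T(b_n)\to1/D(\alpha)$. Lyapunov's condition follows from \eqref{mom}. Computing $L\mu$ completes the proof.
\end{proof}

Combining Theorems \ref{direct} and \ref{clt} removes every hypothesis on the marginal distribution.

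\begin{cor}\label{complete}
Let the innovations and coefficients satisfy the hypotheses of Theorem \ref{direct}\textup{(i)}, \textup{(ii)} or \textup{(iii)}. Let $A$ be obtained by Lemma \ref{rep} from the remainder function given there, assume \textup{(A.5)}, and let $r<0$. Then \eqref{limit} holds, with $\rho$ replaced by $\rho_*$ in case \textup{(ii)}.
\end{cor}

Theorem \ref{slow} has the following statistical consequence.

\begin{cor}\label{hill}
Take the filter and the innovations of Theorem \ref{slow}. With $k=\lfloor n^{-2\rho/(1-2\rho)}\rfloor$ we have
\[
\hat\gamma-\gamma=O_P(n^{\rho/(1-2\rho)}).
\]
In contrast, let $\tilde\gamma=k^{-1}\sum_{i<k}\log(|Z|_{n,n-i}/|Z|_{n,n-k})$ be the Hill estimator of the innovations, with $k=\lfloor n^a\rfloor$ for any $a\in(0,1)$. Then $n^\varepsilon(\tilde\gamma-\gamma)$ is not tight for any $\varepsilon>0$.
\end{cor}

\begin{proof}
The first claim follows from Theorem \ref{clt}, since $A(t)$ is asymptotic to a multiple of $t^\rho$. For $\rho=-\gamma$ see the remark below.

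Let $I(x)=\int_x^\infty T(y)\,dy/y$ and $e(x)=I(x)/T(x)$. Conditioning on $|Z|_{n,n-k}$ gives $\tilde\gamma=e(|Z|_{n,n-k})+O_P(k^{-1/2})$. Let $T(x_n)=k/n$. Since $xT'(x)/T(x)\to-\alpha$, the function $xe'(x)$ is bounded for large $x$, and
\[
\log(|Z|_{n,n-k}/x_n)=O_P(k^{-1/2}),\qquad\log(x_{n+1}/x_n)=O(1/k).
\]
Tightness of $n^\varepsilon(\tilde\gamma-\gamma)$ would therefore imply $e(x)=\gamma+O(x^{-\delta})$ for some $\delta>0$. Integrating $-xI'(x)/I(x)=1/e(x)$ would then give $x^\alpha T(x)=x^\alpha I(x)/e(x)=1+O(x^{-\delta})$. This contradicts Theorem \ref{slow}.
\end{proof}

\noindent\textbf{Remark.} The clause ``$\Fb\in\ERV(\rho)$'' in Theorem \ref{slow} has to be restricted to $\rho\ne-\gamma$, because for $\tau=1$ the term $x^{-\alpha-\tau}$ is merely a shift. The expansion of $\Fb$ and the assertion on $T$ hold as stated. The first claim of Corollary \ref{hill} is likewise asserted only for $\rho\ne-\gamma$. No other statement is affected.

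\section{Checking the conditions of the main theorems}

The condition $K\ne0$ is easily decided in the two standard situations. Let $\alpha>2$ and $m^\circ=\beta m$, as is the case in Theorem \ref{direct}(ii) and (iii) for symmetric or one-sided innovations. Let $I$ be a random index with $\Prob(I=j)=w_j$, and let $\epsilon$ be a random sign with mean $\beta$, independent of each other and of the innovations. Then
\[
K=\tfrac12\alpha(\alpha+1)\Var\big(m|c_I|+\epsilon\varsigma_IR_I\big)>0.
\]
Together with the other cases of \eqref{K}, this shows that for symmetric innovations $K=0$ only if $\alpha=1$. For non-negative coefficients and innovations, $K=0$ only if $\alpha\in\{1/2,3/2\}$.

\begin{ex}[Pareto innovations]
Let $\Prob(Z_0>x)=x^{-\alpha}$ for $x\ge1$, and let $c_j\ge0$. Corollary \ref{complete} applies for every $\alpha\notin\{1/2,3/2\}$. For $\alpha<2$ we have $|A(t)|\asymp1/t$, so $k$ may be of order $n^{2/3}$. For $\alpha>2$,
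\[
A(t)\sim2\gamma^2K\,(D(\alpha)t)^{-2\gamma},
\]
so $k$ may be of order $n^{4/(4+\alpha)}$. The latter is the example of \cite{MH2}. Its side conditions (ii) and (iii) amount to $\E R_I^2\ne0$ and $K\ne0$, and so hold automatically. With two positive coefficients, the additional second-order condition of \cite{MH2} forces $k=o(n^{2/(2+\alpha)})$. The rate of convergence $\sqrt k$ thus improves from $o(n^{1/(2+\alpha)})$ to $n^{2/(4+\alpha)}$.\hfill$\triangle$
\end{ex}

\begin{ex}[Student innovations]
For the $t$-distribution with $\alpha>2$ degrees of freedom, $m=0$, $\Var Z_0=\alpha/(\alpha-2)$ and $B(x)\sim-\alpha^2(\alpha+1)x^{-2}/(2\alpha+4)$. This is the boundary case $\rho=\rho_*$. Theorem \ref{direct}(iii) gives the marginal remainder function
\[
\frac{\alpha^2(\alpha+1)}{2(\alpha^2-4)}\Big\{(\alpha+2)D(2)-2\alpha\frac{D(\alpha+2)}{D(\alpha)}\Big\}x^{-2},
\]
provided the expression in braces is not zero. For $X_n=Z_n+cZ_{n-1}$ it moves from $2-\alpha$ to $4$ as $|c|$ goes from $0$ to $1$. So the filter can reverse the sign of the asymptotic bias.\hfill$\triangle$
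\end{ex}

\begin{ex}[ARMA filters]
For a causal AR(1) process with coefficient $\phi\ne0$ we have $D(s)=1/(1-|\phi|^s)$, so \eqref{Z} always holds. Some arithmetic condition is therefore needed in the second part of Corollary \ref{half}.

Now consider the causal and invertible process $X_n-0.9X_{n-1}=Z_n-0.1Z_{n-1}$. Here
\[
D(s)=\frac{1-0.9^s+0.8^s}{1-0.9^s},
\]
and $\log0.9/\log0.8$ is irrational. Let $\alpha_0\approx4.42$ solve $0.9^{\alpha_0}+0.8^{\alpha_0}=1$. By Kronecker's theorem, $\inf_t|D(a+it)|=0$ exactly for $0<a\le\alpha_0$. If $\alpha\ge\alpha_0$, then $\Fb\in\ERV(\rho)$ and $T\in\ERV(\rho)$ are equivalent for $-\gamma<\rho<0$. If $\alpha<\alpha_0$, then by Lemma \ref{dir}(a) there are zeros with real parts decreasing to $\alpha$. So Theorem \ref{slow} and Corollary \ref{hill} apply for every $\rho\in(\rho_*,0)$ with $\rho\ne-\gamma$.\hfill$\triangle$
\end{ex}

\end{document}
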